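\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{On the smallest eigenvalues of multivariate spatial covariance matrices when the spectral density is singular at every frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:}
The covariance matrices of a multivariate stationary process, observed at separated locations, have eigenvalues bounded away from zero when the spectral density matrix is everywhere positive definite. Many models have a spectral density matrix that is singular at every frequency, for instance when several variables are driven by one white noise. We ask whether the bound survives. For isotropic models of finite range in dimension $d\geq 2$, we show that it holds if and only if the covariance matrix at lag zero is nonsingular. The rank of the spectral density plays no role, and the observations need not be collocated. The same criterion applies to all multivariate Mat\'ern models, to isotropic vector fields of finite range and to a large class of anisotropic models. For $d\geq 3$, finite range can be relaxed to decay faster than every Gaussian, and this is optimal.

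\section{Introduction}

Consider a centered stationary process $(Z_1,\dots,Z_p)$ on $\IR^d$, with matrix covariance function $C(h)=\{c_{k\ell}(h)\}_{1\leq k,\ell\leq p}$ and spectral density matrix $\hat C(f)$. Each $Z_k$ is observed on its own finite set of locations, and $\Sigma$ is the covariance matrix of all the observations. Increasing-domain results for likelihood estimators, such as those of \cite{MM,Bachoc,FBD}, require the smallest eigenvalue of $\Sigma$ to stay away from zero as the sample grows.

Bachoc and Furrer \cite{BF} prove such a bound when the locations of each variable are at least $\Delta$ apart and $\hat C(f)$ is positive definite for all $f$. They also show that the bound fails for the triangular covariance on the line, whose spectral density has isolated zeros. From this they suggest that their spectral condition is necessary in general.

For $p\geq 2$ the condition says, among other things, that the process has as many independent sources as it has variables. Standard constructions violate it at \emph{every} frequency. If $Z_1,\dots,Z_p$ are moving averages of one white noise, as in \cite{VB}, then $\hat C(f)$ has rank at most one and the variables are perfectly coherent in the sense of \cite{Kleiber}. The determinant of $\hat C$ also vanishes identically for divergence-free fields, for a process observed with its gradient, and for the parsimonious Mat\'ern model of \cite{GKS} with maximal cross-correlation. The question of this article is whether such a model can still have a uniform eigenvalue bound. One obstruction is evident: if $C(0)$ is singular, then observing all the variables at one location gives a singular $\Sigma$.

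We show that, for a wide class of models, there is no other obstruction. In particular, take any number of linearly independent, compactly supported radial kernels on $\IR^d$, $d\geq2$, and convolve them with the same white noise. The resulting covariance matrices have eigenvalues bounded below, for every $\Delta>0$, although different variables may be observed arbitrarily close to each other. We also determine how far the result extends: exactly when $d=1$ or $d\geq 3$, and up to a logarithmic factor when $d=2$.

The usual proofs bound the spectral density from below by a multiple of a band-limited function; see \cite{BF}, \cite[Chapter 12]{Wendland} and, more recently, \cite{Terenin,WI}. They need positivity on a large ball. Scalar isotropic kernels with an almost everywhere positive spectral density are studied in \cite{GMO}; Section~\ref{sec:remarks} shows that even then the zeros cannot be arbitrary. For everywhere singular spectra, the closest results known to us concern divergence-free and curl-free kernels \cite{NW,Fuselier}. They treat collocated data and kernels obtained by differentiating a scalar kernel with positive Fourier transform. We know of no earlier necessary and sufficient condition.

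Our proof associates a matrix-valued spectral measure with a sequence of almost null vectors of $\Sigma$. We show that this measure takes its values in one fixed subspace, and that it is evenly spread over that subspace on most thin shells. The subspace must then be annihilated by $C(0)$. Several ideas come from elsewhere. Limits of autocorrelations are standard in diffraction theory \cite{Hof}. The duality between spherical averages and distances is due to Mattila \cite{Mattila}, and distances are used to constrain zeros of radial Fourier transforms in \cite{IKP}. Lemma~\ref{lem:energy} is a weighted distance estimate of the kind studied for well-spaced sets in \cite{IR} and obtained in the plane, with an $\epsilon$ loss, in \cite{GSW}. Its proof was suggested by the induction on scales of \cite{GSW} and by Wiener's lemma on positive definite functions \cite{Shapiro}. None of these results is used as an input.

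Section~\ref{sec:main} contains the assumptions, the results and their proofs. Section~\ref{sec:remarks} gives the examples showing that the assumptions cannot be removed.

\section{Notation and main result}\label{sec:main}

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a ball, $\|\cdot\|$ for the operator norm of a matrix and $\lambda_1$ for its smallest eigenvalue. The unit sphere $\IS$ of $\IR^d$ carries the uniform probability measure $d\omega$. The Fourier transform is $\hat u(f)=\int u(x)e^{-2\pi i f\cdot x}dx$. We put $L(R)=1+\log^+R$ if $d=2$, and $L(R)=1$ otherwise.

A \emph{design} consists of $p$ nonempty finite sets $X_1,\dots,X_p\subset\IR^d$. It is \emph{$\Delta$-separated} if distinct points of the same $X_k$ are at distance at least $\Delta$. Nothing is required of points in different sets. The matrix $\Sigma$ is indexed by the pairs $(k,x)$ with $x\in X_k$, and has entries $c_{k\ell}(x-y)$. Let
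\[
\lambda_*(C,\Delta)=\inf\lambda_1(\Sigma),
\]
where the infimum is over all $\Delta$-separated designs.

\begin{ass}\label{ass:spec}
The function $C$ is real and $C(h)=\int\hat C(f)e^{2\pi i f\cdot h}df$, where $\hat C$ is continuous, integrable and Hermitian positive semi-definite.
\end{ass}

\begin{ass}\label{ass:ang}
The functions $\omega\mapsto\hat C(r\omega)$ on $\IS$, for $r>0$, span a real vector space $\mathcal V$ of finite dimension.
\end{ass}

Assumption~\ref{ass:ang} is automatic for $d=1$. For $d\geq2$ it holds whenever $C$ is \emph{isotropic}, by which we mean that $C(Oh)=\varrho(O)C(h)\varrho(O)^t$ for all rotations $O$, where $\varrho$ is an orthogonal representation of $SO(d)$. Indeed, the elements of $\mathcal V$ are then determined by their value at one point of $\IS$. The trivial representation gives the usual isotropy, and $\varrho(O)=O$ gives isotropic vector fields. The assumption also holds for anisotropic densities $\sum_j F_j(|f|)Y_j(f/|f|)$ with finitely many terms.

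A \emph{profile} of $C$ is a function $r\mapsto\varphi\{\hat C(r\,\cdot)\}$ on $(0,\infty)$, where $\varphi$ is a nonzero real linear form on $\mathcal V$. A profile is not identically zero. It is a finite linear combination of real and imaginary parts of functions $r\mapsto\hat c_{k\ell}(r\omega)$, and so it is continuous.

\begin{ass}\label{ass:zeros}
For each profile, the number of zeros in $[R,2R]$ is, as $R\to\infty$,
\[
o(R)\ \text{ if } d=1,\qquad o(R^2/\log R)\ \text{ if } d=2,\qquad o(R^2)\ \text{ if } d\geq3.
\]
\end{ass}

None of these assumptions restricts the rank of $\hat C(f)$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:spec}, \ref{ass:ang} and \ref{ass:zeros} hold and let $\Delta>0$. Then $\lambda_*(C,\Delta)>0$ if and only if $C(0)$ is nonsingular.
\end{thm}

\begin{cor}\label{cor}
For each of the following covariance functions, and every $\Delta>0$, we have $\lambda_*(C,\Delta)>0$ if and only if $C(0)$ is nonsingular.
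\begin{enumerate}
\item[(a)] $d\geq2$, and $C$ is continuous, satisfies Assumption~\ref{ass:ang}, and obeys
\[
\|C(h)\|=O\big(e^{-b|h|^2L(|h|)}\big)\quad\text{for every } b>0.
\]
This includes all continuous isotropic covariances of finite range.
\item[(b)] $d\geq1$, and $C$ is a valid multivariate Mat\'ern covariance, that is, $\hat c_{k\ell}(f)=b_{k\ell}(a_{k\ell}^2+|f|^2)^{-\nu_{k\ell}-d/2}$ with $a_{k\ell},\nu_{k\ell}>0$.
\end{enumerate}
\end{cor}

For moving averages of one white noise with compactly supported radial kernels $\psi_1,\dots,\psi_p\in L^2(\IR^d)$, we have $\hat c_{k\ell}=\hat\psi_k\overline{\hat\psi_\ell}$, and $C(0)$ is the Gram matrix of the kernels. Part (a) therefore gives the statement made in the introduction.

\medskip
The proof of Theorem~\ref{thm:main} uses three lemmas. The letter $K$ denotes finite constants that may change from line to line. They may depend on $d$, $p$ and $\Delta$, but not on $n,\eta,R,T,\epsilon$ below. For $R>0$ let
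\[
g_R(x)=R^de^{-\pi R^2|x|^2},\qquad \chi_R(x)=\hat g_R(x)=e^{-\pi|x|^2/R^2}.
\]

Take any sequence of $\Delta$-separated designs, each with a real unit vector $v=(v_{k,x})$. We omit the index $n$ from the design and from $v$. Let $\mu_n$ be the $\IR^p$-valued measure whose $k$th component is $\sum_{x\in X_k}v_{k,x}\delta_x$. Define a matrix-valued measure $\gamma_n$ and a positive measure $\alpha_n$ by
\[
(\gamma_n)_{k\ell}=\sum_{x\in X_k,\,y\in X_\ell}v_{k,x}v_{\ell,y}\,\delta_{x-y},
\qquad
\alpha_n=\sum_{k,\ell}\sum_{x\in X_k,\,y\in X_\ell}|v_{k,x}v_{\ell,y}|\,\delta_{x-y}.
\]
Then $\hat\gamma_n=\hat\mu_n\hat\mu_n^*$ is positive semi-definite, $\hat\alpha_n\geq0$, and
\begin{equation}\label{eq:form}
v^t\Sigma v=\int\tr\{\hat C(f)\hat\gamma_n(f)\}\,df.
\end{equation}

A unit ball contains at most $K$ points of the design, counted with multiplicity. Since $2|v_{k,x}v_{\ell,y}|\leq v_{k,x}^2+v_{\ell,y}^2$, every unit ball has $\alpha_n$-mass at most $K$. Moreover, for every $f_0$,
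\[
\int g_1(f-f_0)\{\tr\hat\gamma_n(f)+\hat\alpha_n(f)\}\,df\leq2\int\chi_1\,d\alpha_n\leq K.
\]
Hence, along a subsequence, $\gamma_n$, $\hat\gamma_n\,df$, $\alpha_n$ and $\hat\alpha_n\,df$ converge vaguely to measures $\gamma$, $\sigma$, $\alpha$ and $\beta$. We then call the sequence \emph{convergent}, and we fix such a sequence until the end of Proposition~\ref{prop}.

The four limits have mass at most $K$ on every unit ball, and the convergence extends to rapidly decreasing continuous test functions. Thus $\hat\gamma=\sigma$ and $\hat\alpha=\beta$ as tempered distributions. The measures $\alpha$ and $\beta$ are positive, $\sigma$ is positive semi-definite, and $|\gamma_{k\ell}|\leq\alpha$. Put
\[
\Gamma=\gamma(\{0\}),\qquad\gamma'=\gamma-\Gamma\delta_0,\qquad\alpha'=\alpha-\alpha(\{0\})\delta_0,
\]
so that $|\gamma'_{k\ell}|\leq\alpha'$. The matrix $\Gamma$ is real and symmetric. Let $\Pi$ be the orthogonal projection onto its range.

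Because the designs need not be collocated, $\gamma'$ may have mass arbitrarily close to the origin. The first lemma shows that $\Gamma$ nevertheless controls the range of $\sigma$ at all frequencies.

\begin{lem}\label{lem:range}
The matrix $\Gamma$ is positive semi-definite with trace one, and $\sigma=\Pi\sigma\Pi$.
\end{lem}

\begin{proof}
By separation, $\tr\gamma_n=\delta_0$ on the open ball $B(0,\Delta)$, so $\tr\Gamma=1$.

Let $w\in\IR^p$ and $0<\eta\leq1$. Put $\phi_\eta=\eta^{-d}\mathbf 1_{[0,\eta]^d}$ and $u=(w^t\mu_n)*\phi_\eta$. The support $E$ of $u$ meets each unit ball in a set of volume at most $K\eta^d$. By the Cauchy--Schwarz inequality,
\[
|u*g_1|^2\leq(\mathbf 1_E*g_1)\,(u^2*g_1)\leq K\eta^d\,(u^2*g_1).
\]
Integrating, and writing $\Lambda(x)=\prod_i(1-|x_i|)_+$, we obtain
\[
\int|\hat\phi_\eta|^2\chi_1^2\;w^t\hat\gamma_nw\;df\leq K\eta^d\|u\|_2^2=K\int\Lambda(x/\eta)\,d(w^t\gamma_nw)(x).
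\]
Let $n\to\infty$ and then $\eta\to0$. Dominated convergence gives
\[
0\leq\int\chi_1^2\,d(w^t\sigma w)\leq K\,w^t\Gamma w.
\]
So $\Gamma$ is positive semi-definite. If $\Gamma w=0$ then $w^t\sigma w=0$, and hence $\sigma w=0$ because $\sigma$ is positive semi-definite.
\end{proof}

For a function or measure $\rho$, let $\rho^\circ$ be its average over the orthogonal group. If $\rho$ is a positive measure with bounded mass on unit balls, define, for $T,R\geq1$,
\[
\cE_\rho(T,R)=\iint R^d\exp\Big(-\pi R^2|x-y|^2-\frac{\pi|x+y|^2}{4T^2}\Big)\,d\rho^\circ(x)\,d\rho^\circ(y).
\]

\begin{lem}\label{lem:energy}
Let $d\geq2$. For $1\leq T\leq R$,
\[
R^{-d}\,\cE_{\alpha'}(T,R)\leq K\,\frac{T\,L(T)}{R}+K\,\alpha'\{B(0,K/T)\}^2.
\]
\end{lem}

\begin{proof}
Let $q=1$ if $d=2$ and $q=5/4$ if $d\geq3$. We first show that, for every $\rho$ as above and all $T,R\geq1$,
\begin{equation}\label{eq:diff}
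R\,\partial_R\cE_\rho(T,R)\leq q\,\cE_\rho(T,R)+d\,R^d\rho\{B(0,K/R)\}^2.
\end{equation}
Differentiation under the integral is justified by the Gaussian decay of the integrand.

Put $\kappa=R^2-1/(4T^2)$, so that $3R^2/4\leq\kappa\leq R^2$, and let $\Omega(z)=\int_{\IS}e^{-z(1-\omega_1)}d\omega$. The average of the integrand over the spheres $|x|=s$ and $|y|=t$ is
\[
W=R^d\,e^{-\pi(s^2+t^2)/(2T^2)}\,e^{-\pi\kappa(s-t)^2}\,\Omega(z),\qquad z=2\pi\kappa st.
\]
With $\zeta(z)=-z\Omega'(z)/\Omega(z)\geq0$, we have
\[
\frac{R\,\partial_RW}{W}=d-\frac{2R^2}{\kappa}\big\{\pi\kappa(s-t)^2+\zeta(z)\big\}\leq d-2\pi\kappa(s-t)^2-2\zeta(z).
\]
Now $\Omega(z)$ is a constant multiple of $\int_0^2e^{-zu}\{u(2-u)\}^{(d-3)/2}du$. Watson's lemma, applied to this integral and to its derivative, gives
\[
\zeta(z)=\frac{d-1}{2}-\frac{(d-1)(d-3)}{8z}+O(z^{-2})\qquad(z\to\infty).
\]
For $d=2$ the second term is positive. So in every dimension $d\geq2$ there is $z_0$ such that $d-2\zeta(z)\leq q$ for $z\geq z_0$. Therefore $R\,\partial_RW\leq qW$ unless both $z<z_0$ and $2\pi\kappa(s-t)^2<d$. In that remaining case $s,t<K/R$ and $R\,\partial_RW\leq dW\leq dR^d$. This proves \eqref{eq:diff}.

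Next, in the variables $x-y$ and $(x+y)/2$, the integrand defining $\cE_\rho(T,R)$ is a product of two Gaussians. Its Fourier transform in $(x,y)$ is the same function with $T$ and $R$ exchanged, up to the sign of one variable. Since $\alpha^\circ$ is even and has Fourier transform $\beta^\circ$,
\[
\cE_\alpha(T,R)=\cE_\beta(R,T).
\]
Let $e(T)=\cE_\alpha(T,T)$. We apply \eqref{eq:diff} to $\alpha$ for the derivative in the second variable, and to $\beta$ for the derivative in the first. This yields
\[
Te'(T)\leq2q\,e(T)+KT^d,\qquad e(1)\leq K.
\]
We have $2q=d$ if $d=2$, and $2q<d$ otherwise. Integration gives $e(T)\leq KT^dL(T)$.

Finally, $\cE_{\alpha'}(T,T)\leq e(T)$. Integrating \eqref{eq:diff} for $\rho=\alpha'$ from $T$ to $R$ gives
\[
\cE_{\alpha'}(T,R)\leq K(R/T)^qT^dL(T)+KR^d\alpha'\{B(0,K/T)\}^2.
\]
The lemma follows because $d-q\geq1$.
\end{proof}

The third lemma says that $\sigma$ looks like $\Gamma\,df$ on most shells of radius about $R$ and width $1/T$, even when it is tested against a function of the direction. We shall use the bound
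\begin{equation}\label{eq:mass}
\int_{|f|\leq2R}(b*\tr\sigma)(f)\,df\leq KR^d\int b,\qquad b\geq0,\ R\geq1.
\end{equation}
It follows from Fubini's theorem, since every ball of radius $2R$ has $\tr\sigma$-mass at most $KR^d$.

\begin{lem}\label{lem:equi}
Let $R\to\infty$ and $T=T(R)$. If $d=1$, suppose that $T\to0$. If $d\geq2$, suppose that $T\to\infty$ and $TL(T)/R\to0$. Then, for every continuous $Y:\IS\to\mathbb C$,
\[
\int_R^{2R}\Big\|\int_{\IS}Y(\omega)\big\{(\sigma*g_T)(r\omega)-\Gamma\big\}\,d\omega\Big\|\,r^{d-1}dr=o(R^d).
\]
\end{lem}

\begin{proof}
The function $\sigma*g_T-\Gamma$ is the Fourier transform of $\chi_T\gamma'$. If $d=1$, its entries are bounded by $\int\chi_T\,d\alpha'$, which tends to zero.

Let $d\geq2$. By \eqref{eq:mass}, the left-hand side is at most $KR^d\|Y\|_\infty$. Spherical harmonics span a dense subspace of the continuous functions on $\IS$. We may thus assume that $Y$ is a real spherical harmonic with $\int Y^2d\omega=1$. Define
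\[
(Pu)(r\omega)=Y(\omega)\int_{\IS}Y(\omega')u(r\omega')\,d\omega'.
\]
This is the orthogonal projection of $L^2(\IR^d)$ onto the products of $Y$ with a radial function. The Fourier transform maps that subspace onto itself \cite[Chapter IV]{SW}, so it commutes with $P$.

Fix $k,\ell$ and let $u=(\chi_T\gamma'_{k\ell})*g_{\sqrt2R}$. Pointwise,
\[
|Pu|\leq\|Y\|_\infty^2\,|u|^\circ\leq\|Y\|_\infty^2\,\{\chi_T(\alpha')^\circ\}*g_{\sqrt2R}.
\]
We have $g_{\sqrt2R}*g_{\sqrt2R}=g_R$ and $\chi_T(x)\chi_T(y)\leq e^{-\pi|x+y|^2/(4T^2)}$. Hence
\[
\|P\hat u\|_2^2=\|Pu\|_2^2\leq\|Y\|_\infty^4\,\cE_{\alpha'}(T,R)=o(R^d),
\]
by Lemma~\ref{lem:energy} and because $\alpha'(\{0\})=0$. Now $\hat u$ is the $(k,\ell)$ entry of $\sigma*g_T-\Gamma$ multiplied by the radial function $\chi_{\sqrt2R}$, which is at least $e^{-2\pi}$ on $B(0,2R)$. The Cauchy--Schwarz inequality in $r$ completes the proof.
\end{proof}

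\begin{prop}\label{prop}
Let $C$ satisfy Assumptions~\ref{ass:spec}, \ref{ass:ang} and \ref{ass:zeros}. If the positive measure $\tr(\hat C\,d\sigma)$ is zero, then $\Pi C(0)\Pi=0$.
\end{prop}

\begin{proof}
Suppose that $\Pi C(0)\Pi\neq0$, so that $\Pi\hat C\Pi$ is not identically zero. Let $Y_1,\dots,Y_m$, with $m\geq1$, be a basis of the real span of the functions $\omega\mapsto\Pi\hat C(r\omega)\Pi$, and write
\[
\Pi\hat C(r\omega)\Pi=\sum_{j=1}^mF_j(r)Y_j(\omega),\qquad F=(F_1,\dots,F_m).
\]
For every nonzero $\xi\in\IR^m$, the function $\xi\cdot F$ is a profile of $C$. In this proof $K$ may also depend on the $Y_j$.

Put $U=F/|F|$ where $F\neq0$, and $U=0$ elsewhere. Let
\[
H(r\omega)=\sum_{j=1}^mU_j(r)Y_j(\omega),\qquad H(0)=0.
\]
The function $H$ is bounded, and at each point it is a nonnegative multiple of $\Pi\hat C\Pi$. By Lemma~\ref{lem:range},
\begin{equation}\label{eq:null}
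\tr(H\,d\sigma)=0.
\end{equation}
If $\lambda_+$ is the least positive eigenvalue of $\Gamma$, then $\tr(H\Gamma)\geq\lambda_+\|H\|$. The map $u\mapsto\int\|\sum_ju_jY_j\|\,d\omega$ is a norm on $\IR^m$. So there is $c_0>0$ such that
\begin{equation}\label{eq:low}
\int_{\IS}\tr\{H(r\omega)\Gamma\}\,d\omega\geq c_0\qquad\text{whenever }F(r)\neq0.
\end{equation}

We now find many intervals on which $U$ is nearly constant. Fix $0<\epsilon<1$. The pairs of unit vectors $u,u'\in\IR^m$ with $|u-u'|\geq\epsilon$ form a compact set. Each such pair satisfies the open condition $\xi\cdot u>0>\xi\cdot u'$ for $\xi=u-u'$. Thus a finite set $\Xi$ of nonzero vectors suffices to separate all these pairs. On an interval where no function $\xi\cdot F$ with $\xi\in\Xi$ vanishes, $F$ is nonzero and any two values of $U$ differ by less than $\epsilon$.

Let $\mathcal Z_R$ be the set of zeros in $[R,2R]$ of these finitely many functions. Set
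\[
N=\#\mathcal Z_R+1,\quad T=\sqrt{N/R}\qquad\text{if }d=1,
\]
\[
N=\#\mathcal Z_R+R,\quad T=\sqrt{N/L(R)}\qquad\text{if }d\geq2.
\]
By Assumption~\ref{ass:zeros}, $T$ satisfies the conditions of Lemma~\ref{lem:equi}, and $N/(RT)\to0$. Choose $M$ with $\int_{|x|>M}g_1\leq\epsilon$. Let $I_R$ be the set of $r$ for which $[r-M/T,r+M/T]$ is contained in $[R,2R]\setminus\mathcal Z_R$. The set $[R,2R]\setminus I_R$ has length at most $2M(N+1)/T=o(R)$. Let $G_R=\{f:|f|\in I_R\}$. We estimate in two ways the quantity
\[
J=\int_{G_R}\tr\{H(f)\,(\sigma*g_T)(f)\}\,df.
\]

First, apply Lemma~\ref{lem:equi} to the entries of the $Y_j$ and use $|U_j|\leq1$. Together with \eqref{eq:low}, this gives
\begin{equation}\label{eq:Jlow}
J=\int_{G_R}\tr\{H(f)\Gamma\}\,df+o(R^d)\geq c_1R^d+o(R^d),
\end{equation}
where $c_1>0$ depends only on $c_0$ and $d$.

Second, by \eqref{eq:null},
\[
J=\int_{G_R}\int g_T(f-f')\,\tr\big[\{H(f)-H(f')\}\,d\sigma(f')\big]\,df.
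\]
Let $f\in G_R$ and $|f-f'|\leq M/T$. Then $U(|f|)$ and $U(|f'|)$ differ by less than $\epsilon$. The directions of $f$ and $f'$ differ by $O\{M/(RT)\}=o(1)$, and the $Y_j$ are uniformly continuous. Hence $\|H(f)-H(f')\|\leq K\epsilon$ for large $R$. For all other pairs, $\|H(f)-H(f')\|\leq K$. Applying \eqref{eq:mass} with $b(x)=g_T(x)(\epsilon+\mathbf 1_{\{|x|>M/T\}})$, we obtain $J\leq K\epsilon R^d$ for large $R$. This contradicts \eqref{eq:Jlow} when $\epsilon$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the design $X_1=\dots=X_p=\{0\}$ we have $\Sigma=C(0)$, so the condition is necessary.

Conversely, suppose that $\lambda_*(C,\Delta)=0$. There is then a convergent sequence of $\Delta$-separated designs and unit vectors with $v^t\Sigma v\to0$. The integrand in \eqref{eq:form} is nonnegative and $\hat C$ is continuous. Hence $\int\psi\,\tr(\hat C\,d\sigma)=0$ for every continuous $\psi\geq0$ with compact support. Proposition~\ref{prop} gives $\Pi C(0)\Pi=0$, and $\Pi\neq0$ by Lemma~\ref{lem:range}. Since $C(0)$ is positive semi-definite, it is singular.
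\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) A continuous integrable covariance function satisfies Assumption~\ref{ass:spec}. Each profile extends to a nonzero entire function. On the disc of radius $\rho$, this function is bounded by a constant times
\[
S(\rho)=\int\|C(h)\|e^{2\pi\rho|h|}dh.
\]
Fix $\epsilon>0$ and split the integral at $|h|=\epsilon\rho/L(\rho)$. The inner part is $O(e^{2\pi\epsilon\rho^2/L(\rho)})$. In the outer part, $L(|h|)\geq L(\rho)/2$ for large $\rho$. With $b=8\pi/\epsilon$ we then have $b|h|^2L(|h|)\geq4\pi\rho|h|$, so the outer part is bounded. Thus $\log^+S(\rho)=o\{\rho^2/L(\rho)\}$. By Jensen's formula, the profile has $o\{R^2/L(R)\}$ zeros of modulus at most $2R$. This is Assumption~\ref{ass:zeros}.

(b) Assumptions~\ref{ass:spec} and \ref{ass:ang} are clear. A profile is real analytic on $(0,\infty)$. For large $r$ it equals a finite sum $\sum_jr^{-s_j}\phi_j(1/r)$, where the $\phi_j$ are analytic near $0$ and the real numbers $s_j$ are distinct modulo one. It is not identically zero, so it is asymptotic to a nonzero multiple of a power of $r$. Therefore it has no large zeros.
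\end{proof}

We now extend the result to parametric families, and to nested structures with different geometric anisotropies. The rank of the spectral density may vary with the parameter.

\begin{thm}\label{thm:param}
Let $\Theta$ be a compact metric space. Suppose that, for each $\theta\in\Theta$,
\[
C_\theta(h)=\sum_sC_{\theta,s}(A_{\theta,s}h),
\]
where the sum is finite, the $d\times d$ matrices $A_{\theta,s}$ are invertible, and each $C_{\theta,s}$ satisfies Assumptions~\ref{ass:spec}, \ref{ass:ang} and \ref{ass:zeros}. Suppose also that $\hat C_\theta(f)$ is continuous in $(\theta,f)$, and let $\Delta>0$. Then $\inf_{\theta\in\Theta}\lambda_*(C_\theta,\Delta)>0$ if and only if $C_\theta(0)$ is nonsingular for every $\theta$.
\end{thm}

\begin{proof}
Necessity is as before. If the infimum is zero, take $\theta_n\to\theta$ and a convergent sequence of designs and unit vectors with $v^t\Sigma_{\theta_n}v\to0$. Since $\hat C_{\theta_n}\to\hat C_\theta$ locally uniformly, \eqref{eq:form} gives $\tr(\hat C_\theta\,d\sigma)=0$. The summands are positive semi-definite, so the same holds for the spectral density of each $C_{\theta,s}(A_{\theta,s}\,\cdot)$.

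Map all the designs by $A=A_{\theta,s}$. They remain separated, with another constant, and the sequence remains convergent. This replaces $\hat\gamma_n(f)$ by $\hat\gamma_n(A^tf)$ and leaves $\Gamma$ unchanged. Proposition~\ref{prop} applies to the new sequence and to $C_{\theta,s}$, and gives $\Pi C_{\theta,s}(0)\Pi=0$. Summing over $s$ shows that $C_\theta(0)$ is singular.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

For $d\geq3$, the conditions in Theorem~\ref{thm:main} and Corollary~\ref{cor}(a) are optimal. Consider the isotropic bivariate model
\[
\hat C(f)=e^{-|f|^2}u(f)u(f)^t,\qquad u(f)=\big(2,\ 2+\sin\pi|f|^2\big)^t.
\]
Each variable alone has a strictly positive spectral density. The matrix $C(0)$ is nonsingular, because the components of $u$ are linearly independent functions. The profiles are products of $e^{-r^2}$ with polynomials of degree at most two in $\sin\pi r^2$, so they have $O(R^2)$ zeros in $[R,2R]$. The entries of $\hat C$ are combinations of the functions $e^{-(1+ij\pi)|f|^2}$ with $j=0,\pm1,\pm2$, so $\|C(h)\|=O(e^{-b|h|^2})$ for some $b>0$.

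Now observe both variables on $\{1,\dots,n\}^d$, and give them the weights $1$ and $-1$ at every location. The covariance $c$ of $Z_1-Z_2$ has spectral density $e^{-|f|^2}\sin^2\pi|f|^2$. By Poisson summation, the Rayleigh quotient of $\Sigma$ tends to
\[
\frac12\sum_{k\in\IZ^d}c(k)=\frac12\sum_{k\in\IZ^d}e^{-|k|^2}\sin^2\pi|k|^2=0.
\]
Thus $\lambda_*(C,1)=0$. We cannot replace $o(R^2)$ by $O(R^2)$ in Assumption~\ref{ass:zeros}, nor ``every $b$'' by ``some $b$'' in Corollary~\ref{cor}(a). The function $c$ also shows that isotropy and an almost everywhere positive spectral density do not suffice when $p=1$.

For $d=1$, the triangular covariance treated in \cite{BF} has a profile with $O(R)$ zeros in $[R,2R]$, so Assumption~\ref{ass:zeros} is again optimal. A product of $d$ triangular covariances has finite range and degenerates on a grid in the same way. Hence Assumption~\ref{ass:ang} cannot be dropped from Corollary~\ref{cor}(a). By contrast, the circular and spherical covariances, which are the isotropic analogues of the triangular one, satisfy the bound for every $\Delta$.

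For $d=2$, take $p=1$ and a nonnegative radial Schwartz density that vanishes exactly on the centered circles meeting $\IZ^2$, including the origin. The computation above gives $\lambda_*(C,1)=0$. By Landau's theorem on sums of two squares, the profile has $O(R^2/\sqrt{\log R})$ zeros in $[R,2R]$. So some logarithmic factor is needed in Assumption~\ref{ass:zeros}, but we have not determined its exact power.

Theorem~\ref{thm:param} supplies the uniform eigenvalue bound assumed in likelihood asymptotics such as \cite{FBD}, without a nugget effect. For Mat\'ern models it applies on compact parameter sets that reach the boundary of the validity region, as long as $C_\theta(0)$ stays nonsingular. The proof is by compactness and gives no numerical value for $\lambda_*(C,\Delta)$. Its rate of decay as $\Delta\to0$, for models with singular spectral density, is left open.

\end{document}
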